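# Subthreshold voltage fluctuations under colored conductance noise: complete tail expansion and generic differential transcendence of the stationary density

Claude

*Autonomous unpublished manuscript*

## Abstract

Rudolph and Destexhe proposed two formulas for the stationary voltage density of a passive membrane driven by excitatory and inhibitory Ornstein–Uhlenbeck conductances. Lindner and Longtin showed that neither is exact, and found the condition for a finite mean voltage. Here we show that, generically, no formula of this kind can be exact.

Take distinct reversal potentials and any positive conductance variances and correlation times. Then, for all but countably many values of the mean relaxation rate, the density satisfies no algebraic differential equation. This holds without current noise, and for all but countably many amplitudes of a colored current noise. If there is no current noise and the ratio of the correlation times is irrational, linear equations with polynomial coefficients are excluded for every relaxation rate. These include all Fokker–Planck equations with rational drift and diffusion. The proofs rest on a complete asymptotic expansion of both tails, which has explicit exponents and needs no genericity assumption. It also extends the condition for a finite mean to all positive moments.

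## 1 Introduction

A cortical neuron in vivo receives so many synaptic inputs that its conductances are often modeled as Gaussian processes. Synaptic filtering makes these processes colored, and they enter the voltage equation multiplicatively. An exact formula for the stationary voltage density would be useful for inferring synaptic parameters from recordings.

Rudolph and Destexhe (2003, 2005) proposed two such formulas. Each solves a one-dimensional Fokker–Planck equation with polynomial coefficients. Lindner and Longtin (2006), abbreviated L&L below, showed that neither is exact. They solved the limits of white, purely additive, and static noise, and calculated the mean voltage for arbitrary correlation times. The mean is finite exactly if the relaxation rate $\beta$ exceeds the total intensity $Q$ of the conductance noise. For the $n$th moment they obtained the condition $\beta>nQ$ in the white-noise limit. Their work left open whether some other formula is exact.

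Most rigorous results on related models concern the leading term of the tail. The power laws of Kesten (1973) and Goldie (1991) were extended to finite-state modulation by de Saporta and Yao (2005) and by Alsmeyer and Behme (2026). Majda and Tong (2019, sec. 2.4) located the moment threshold for Ornstein–Uhlenbeck damping with white forcing. Complete expansions are known for special Lévy noises (Kuznetsov, Pardo and Savov, 2012). For colored noise, approximate reduced equations continue to be developed, such as the third-order equation of Bianucci, Bologna and Mannella (2024).

In this paper we derive the complete tail expansion for the colored-noise model. Its leading exponent is the one that the works above suggest. Our main finding is that, generically, infinitely many rationally independent exponents occur in it with nonzero coefficients. As a consequence, the density solves no algebraic differential equation. This rules out the two formulas of Rudolph and Destexhe with any choice of effective parameters, and every other finite expression in elementary, error, Bessel or hypergeometric functions of the voltage.

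Two ingredients are borrowed. Continuing a Mellin transform by a recurrence is standard for exponential functionals (Maulik and Zwart, 2006; Patie and Savov, 2018), and a matrix version appears in Kuznetsov, Kyprianou, Pardo and Watson (2014). Excluding differential equations by the form of an expansion goes back to Ostrowski (1920); for linear equations see Flajolet, Gerhold and Salvy (2005). The new difficulty is that the coefficients are not explicit and might vanish. We overcome it with Jensen's formula and an estimate for strongly negative conductances.

Section 2 states the model and the results. Sections 3 and 4 derive the expansion, and section 5 counts the poles of the Mellin transform. Linear equations are treated in section 6 and algebraic ones in section 7. We conclude in section 8. Two operator calculations are given in the appendices.

## 2 Basic model

In the reduced variables of L&L, the shifted voltage obeys

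$$\dot v=-\beta v-y_e(v-V_e)-y_i(v-V_i)+y_I,\qquad y_j=\sigma_jx_j. \tag{1}$$

Here $x_e,x_i,x_I$ are independent, centered, stationary Ornstein–Uhlenbeck processes (OUPs) with covariances $e^{-|t|/\tau_j}$. Our $\sigma_j$ is the $\tilde\sigma_j$ of L&L, and brackets denote averages. Unless stated otherwise,

$$\beta,\sigma_e,\sigma_i,\tau_e,\tau_i,\tau_I>0,\qquad \sigma_I\ge0,\qquad V_e\ne V_i .$$

If $\sigma_I=0$, the variable $x_I$ is dropped. We use the abbreviations

$$Q_j=\sigma_j^2\tau_j,\quad Q=Q_e+Q_i,\quad \kappa=\beta/Q,\quad Y=y_e+y_i,\quad b=V_ey_e+V_iy_i+y_I .$$

The OUPs are reversible, so we may let $t\ge0$ count time into the past. The stationary voltage is then

$$v=\int_0^\infty b(t)e^{-X(t)}\,dt,\qquad X(t)=\int_0^t(\beta+Y(u))\,du. \tag{2}$$

The integral converges almost surely because $X(t)/t\to\beta$. We write $x=x(0)$ for the present state of the noise and $\rho$ for the density of $v$.

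The *levels* of the noise are the numbers $\mu=k/\tau_e+l/\tau_i+n/\tau_I$ with $k,l,n\in\mathbb N_0$, where $n=0$ if $\sigma_I=0$. Put

$$s_\mu=\frac\kappa2+\sqrt{\frac{\kappa^2}4+\frac\mu Q},\qquad \mathcal S=\{s_\mu+j:\ \mu\text{ a level},\ j\in\mathbb N_0\}. \tag{3}$$

The set $\mathcal S$ is locally finite, and its least element is $s_0=\kappa$.

**Theorem 1.** *The density $\rho$ exists and is real-analytic. As $v\to+\infty$,*

$$\rho(\pm v)\sim\sum_{\lambda\in\mathcal S}p^\pm_\lambda(\ln v)\,v^{-1-\lambda}, \tag{4}$$

*and this asymptotic series may be differentiated any number of times. Each $p_\lambda^\pm$ is a polynomial whose degree is less than the number of levels with $\lambda-s_\mu\in\mathbb N_0$. Both constants $p^\pm_\kappa$ are positive. In particular, for $p>0$,*

$$\langle|v|^p\rangle<\infty\quad\text{iff}\quad\beta>p\,(Q_e+Q_i).$$

An *algebraic differential equation* is a relation $P(v,\rho,\rho',\dots,\rho^{(r)})=0$, where $P$ is a nonzero complex polynomial. Our main result is the following.

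**Theorem 2.** *Fix any $\sigma_e,\sigma_i,\tau_e,\tau_i,\tau_I>0$ and $V_e\neq V_i$. There is a countable set $\mathcal E$ with the following property. Let $\beta>0$ lie outside $\mathcal E$. Then for $\sigma_I=0$, and for all but countably many $\sigma_I>0$, the density satisfies no algebraic differential equation on any interval.*

*If $\tau_e/\tau_i$ is irrational, one can take for $\mathcal E$ the set of $\beta$ such that $\beta/Q$ is algebraic over $\mathbb Q(Q\tau_e,Q\tau_i,Q\tau_I)$.*

For linear equations there are two cases in which no value of $\beta$ has to be excluded.

**Theorem 3.** *Let $\sigma_I=0$ and let $\beta>0$ be arbitrary.*

*(a) If $\tau_e/\tau_i$ is irrational, then $\rho$ satisfies no nontrivial linear differential equation with polynomial coefficients on any interval.*

*(b) Suppose instead that only one conductance fluctuates, with $\sigma_i=0$ and $V_e\ne0$. Then $v$ has a smooth density carried by the half-line $v/V_e<1$. For all $\sigma_e,\tau_e>0$, this density satisfies no such equation on any unbounded interval of that half-line.*

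Below, $c$ and $C$ denote positive constants that may change from line to line.

## 3 The characteristic function and its Mellin transform

### 3.1 Decay of the characteristic function

Let $h\ge0$ be a nonzero Lipschitz function with compact support in $[0,\infty)$. It belongs to the Cameron–Martin space $H^1[0,\infty)$ of an OUP. Hence

$$(y_e,y_i)=(y_e',y_i')+c_h\,\zeta\,(h,-h),$$

where $\zeta$ is standard normal and independent of $(y_e',y_i',y_I)$. Here $1/|c_h|$ is the Cameron–Martin norm of $(h,-h)$, and we give $c_h$ the sign of $V_e-V_i$. The process $X$ does not involve $\zeta$. Therefore

$$v=v'+\zeta J_h,\qquad J_h=c_h(V_e-V_i)\int_0^\infty h\,e^{-X}dt>0, \tag{5}$$

with $\zeta$ independent of $(v',X)$.

The variable $S=1+\beta+\max_{[0,1]}|Y|$ has a Gaussian tail. The choice $h=(1-t)_+$ gives $J_h\ge c/S$, and so

$$|\langle e^{i\omega v}\rangle|\le\langle e^{-c\omega^2/S^2}\rangle\le e^{-c|\omega|}+\Pr(S^2>|\omega|)\le Ce^{-c|\omega|}.$$

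Thus $\rho$ exists and is real-analytic.

From now on let $h=t^2(1-t)_+$ and $J=J_h$. Since $h(0)=0$, the present state $x$ does not involve $\zeta$ either. Put $\phi(\omega)=\langle e^{i\omega v}\mid x\rangle$ for $\omega>0$. Averaging over $\zeta$ and using $e^{-u^2/2}\le2e^{-u}$, we get

$$|\phi(\omega)|\le C\langle e^{-\omega J}\mid x\rangle,\qquad J=c\int_0^1t^2(1-t)e^{-X(t)}dt. \tag{6}$$

From $J\ge cS^{-3}$ it follows that

$$\langle J^{-2r}\rangle\le e^{Cr\ln(r+1)}\qquad(r\ge1). \tag{7}$$

Let $\mathcal H$ be the $L^2$ space of the standard Gaussian law of $x$. By (6) and (7), $\|\phi(\omega)\|$ decays faster than any power of $\omega$. The Mellin transform

$$F(s)=\int_0^\infty\omega^{-s-1}\phi(\omega)\,d\omega$$

is therefore a holomorphic $\mathcal H$-valued function for $\operatorname{Re}s<0$. For $\operatorname{Re}s=-r\le-1$,

$$|F(s)|\le C\,\Gamma(r)\langle J^{-r}\mid x\rangle,\qquad \|F(s)\|\le e^{Cr\ln(r+1)}. \tag{8}$$

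Since $\phi(\omega)\to1$ in $\mathcal H$ as $\omega\to0$, we also have $-sF(s)\to1$ as $s\uparrow0$.

### 3.2 Continuation to the complex plane

Define

$$\mathcal N=\sum_j\tau_j^{-1}(-\partial_j^2+x_j\partial_j),\qquad H_s=\mathcal N+s(\beta+Y).$$

Let $\mathcal H_\pm$ be the spaces with norms $\|f\|_\pm=\|(1+\mathcal N)^{\pm1/2}f\|$. The inclusions $\mathcal H_+\subset\mathcal H\subset\mathcal H_-$ are compact. Multiplication by $x_j$ is bounded from $\mathcal H_+$ to $\mathcal H$ and from $\mathcal H$ to $\mathcal H_-$. So $H_s:\mathcal H_+\to\mathcal H_-$ is an entire family of Fredholm operators of index zero.

Appendix A shows that $H_s$ is invertible for nonreal $s$, with

$$\|H_s^{-1}\|_{\mathcal H_-\to\mathcal H_+}\le C\,\frac{1+|s|}{|\operatorname{Im}s|}, \tag{9}$$

$$\|H_s^{-1}\|_{\mathcal H_-\to\mathcal H}\le C_A|s|^{-1/6}\qquad(|\operatorname{Re}s|\le A,\ |\operatorname{Im}s|\ge1). \tag{10}$$

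By the analytic Fredholm theorem, $H_s^{-1}$ is meromorphic. By (9), its poles are real and simple. The operator $T(s)=H_s^{-1}b$ on $\mathcal H$ obeys both bounds.

To locate the poles, put $\alpha=(\sigma_e\tau_e,\sigma_i\tau_i,0)$ and let $\mathrm{He}_n$ denote the Hermite polynomials. Direct substitution shows that

$$\psi_{\mathbf n}=e^{-s\alpha\cdot x}\prod_j\mathrm{He}_{n_j}(x_j+2s\alpha_j)\quad\text{satisfies}\quad H_s\psi_{\mathbf n}=\Big(\sum_j\frac{n_j}{\tau_j}+\beta s-Qs^2\Big)\psi_{\mathbf n}. \tag{11}$$

For real $s$ these functions form an orthogonal basis of $\mathcal H$. Hence the poles of $H_s^{-1}$ on $[0,\infty)$ are $0$ and the numbers $s_\mu$. The kernel of $H_{s_\mu}$ is spanned by the $\psi_{\mathbf n}$ of level $\mu$. For a polynomial $P$, a Gaussian shift and integration by parts give

$$\langle P\psi_{\mathbf n}\rangle=e^{s^2|\alpha|^2/2}\Big\langle\Big[\prod_j(\partial_j+s\alpha_j)^{n_j}P\Big](x-s\alpha)\Big\rangle. \tag{12}$$

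We now derive a recurrence for $F$. Let $\eta\in C_c^\infty(0,\infty)$, and let $G(v)=\int\eta(\omega)e^{i\omega v}d\omega$. Apply Itô's formula to $G(v)P(x)$ along the stationary solution of (1) and average. Since $vG'(v)=-\int(\omega\eta)'e^{i\omega v}d\omega$, the result is

$$\int_0^\infty\Big[\eta\langle\phi\,\mathcal NP\rangle-(\omega\eta)'\langle\phi\,(\beta+Y)P\rangle-i\omega\eta\langle\phi\,bP\rangle\Big]d\omega=0 .$$

For $\operatorname{Re}s<0$, take $\eta=\omega^{-s-1}\chi(\omega)$, where the cutoffs $\chi$ exhaust $(0,\infty)$ and $\omega\chi'$ stays bounded. In the limit,

$$H_sF(s)=ib\,F(s-1) \tag{13}$$

holds when tested against polynomials. In terms of Hermite coefficients this says that $\mathcal NF(s)\in\mathcal H_-$. Thus $F(s)\in\mathcal H_+$, and (13) holds in $\mathcal H_-$.

The relation $F(s)=iT(s)F(s-1)$ now continues $F$ to a meromorphic $\mathcal H_+$-valued function on $\mathbb C$. Its poles lie in $\mathbb N_0\cup\mathcal S$. The pole at $0$ is simple, with residue $-1$. Iterating the relation $n$ times and using (8) and (10) gives $\|F(s)\|=O(|\operatorname{Im}s|^{-n/6})$. So $F$ decays faster than any power of $|\operatorname{Im}s|$ in every vertical strip.

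## 4 Tails of the density for arbitrary correlation times

For $-1<\operatorname{Re}s<0$ define

$$m_\pm(s)=\langle|v|^s1_{\{\pm v>0\}}\mid x\rangle,\qquad M_\pm(s)=\langle m_\pm(s)\rangle,\qquad \Phi(s)=\langle F(s)\rangle .$$

We use Fourier inversion together with the Abel-summed integral $\int_0^\infty v^se^{-i\omega v}dv=\Gamma(s+1)e^{-i\pi(s+1)/2}\omega^{-s-1}$. This gives

$$m_\pm(s)=\frac{\Gamma(s+1)}{2\pi}\Big[e^{\mp i\pi(s+1)/2}F(s)+e^{\pm i\pi(s+1)/2}\,\overline{F(\bar s)}\Big], \tag{14}$$

which continues $m_\pm$ meromorphically. Solving for $F$ by the reflection formula and averaging, we obtain

$$\Phi(s)=\Gamma(-s)\big[e^{-i\pi s/2}M_+(s)+e^{i\pi s/2}M_-(s)\big]. \tag{15}$$

The two poles at $s=0$ cancel in (14), so $m_\pm$ has no pole in $-1<\operatorname{Re}s\le0$. Equation (13) becomes

$$m_\pm(s)=\pm s\,T(s)\,m_\pm(s-1).$$

Hence the poles of $M_\pm$ in $\operatorname{Re}s>-1$ lie in $\mathcal S$. The order at $\lambda$ is at most the number of levels with $\lambda-s_\mu\in\mathbb N_0$.

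By Stirling's formula, the factors multiplying $F$ and $\bar F$ in (14) grow only polynomially in vertical strips. So $M_\pm$ decays faster than any power there. We may therefore differentiate

$$\rho(\pm v)=\frac1{2\pi i}\int_{\operatorname{Re}s=-1/2}v^{-s-1}M_\pm(s)\,ds\qquad(v>0)$$

any number of times and move the contour arbitrarily far to the right. This proves (4). *A pole of $M_\pm$ of order $d$ at $\lambda$ corresponds to a polynomial $p^\pm_\lambda$ of degree exactly $d-1$.*

### 4.1 Divergence of moments

If $p_\kappa^\pm$ were zero, then (4) would make $\langle|v|^p1_{\{\pm v>0\}}\rangle$ finite for some $p>\kappa$. To finish the proof of Theorem 1, we show that both averages are infinite for every $p>\kappa$.

For $L>0$, let $\Pr_L$ be the probability measure with density proportional to $e^{-pX(L)}$. The normalization satisfies

$$\langle e^{-pX(L)}\rangle=e^{(Qp^2-\beta p)L+O(1)}\to\infty\qquad(L\to\infty). \tag{16}$$

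Under $\Pr_L$, each conductance $y_j(t)$ is shifted by $-p\sigma_j^2\int_0^Le^{-|t-u|/\tau_j}du$. This shift is uniformly bounded. It differs from $-2pQ_j1_{[0,L]}(t)$ by a function whose $L^1$ norm is bounded in $L$. Thus $X(t)-X(L)$ is shifted by $2pQ(L-t)_++O(1)$.

Since $2pQ-\beta>\beta$, stationarity shows that $|e^{X(L)}v|$ under $\Pr_L$ is stochastically dominated by

$$C\int_{-\infty}^\infty(1+|b(t)|)\exp\Big[-\beta|t|-\int_0^tY\Big]dt .$$

Here the noises are two-sided and unshifted, so this variable is almost surely finite and does not depend on $L$.

Next use (5) with $h$ translated to $[L,L+1]$, which leaves $c_h$ unchanged. It gives $e^{X(L)}v=U_L+\zeta K_L$. The change of measure does not involve $\zeta$, so $\zeta$ remains standard normal and independent of $(U_L,K_L)$. Moreover, $K_L$ lies between two fixed multiples of a variable with the original law of $J$. Hence $K_L$, $1/K_L$ and $U_L$ are tight.

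Choose $A$ such that $\Pr_L(|U_L|\le A,\ K_L\ge1/A)\ge1/2$ for all $L$. Then

$$\langle|v|^p1_{\{\pm v>0\}}\rangle\ge\langle e^{-pX(L)}\rangle\,{\Pr}_L(\pm e^{X(L)}v>1)\ge\tfrac12\Pr(\zeta>A^2+A)\,\langle e^{-pX(L)}\rangle .$$

By (16) the left side is infinite. This proves Theorem 1.

## 5 A lower bound on the number of poles

So far we know only where poles may occur. We now show that many of them do.

Let $d(s)\ge0$ be the order of the pole of $F$ at $s$. Multiplication by $b$ is injective, since $b\ne0$ almost everywhere, and $H_s^{-1}$ has simple poles. So (13) implies

$$d(s-1)\le d(s)\le d(s-1)+1 .$$

Call $s$ a *jump* if $d(s)=d(s-1)+1$. At a jump, (13) shows that the leading Laurent coefficient of $F$ is a nonzero element of $\ker H_s$. Hence every jump other than $0$ is one of the $s_\mu$. Let $K(R)$ be the number of jumps in $(0,R]$.

**Proposition.** *There is $c>0$ such that $K(R)\ge cR$ for all large $R$.*

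The idea is to condition on a strongly negative present conductance. The voltage is then very widely spread, and $F$ is extremely small in the left half-plane. Its value near $s=0$ is known, however. Jensen's formula can reconcile these two facts only through poles.

*Proof.* Let $0<\delta\le1/2$, to be fixed below, and let $R$ be large depending on $\delta$. Constants without a subscript do not depend on $\delta$. Put

$$a=\delta^2R,\qquad B=\{Y(0)\le-a\},\qquad f(s)=-s\langle1_BF(s)\rangle .$$

The function $f$ is meromorphic, and $f(0)=\Pr(B)$. Thus

$$\ln f(0)\ge-C\delta^4R^2. \tag{17}$$

We first bound $f$ on the whole circle $s=Re^{i\theta}$. Where $\operatorname{Re}s\le-1$, we use (8). Elsewhere we apply the recurrence at most $R+2$ times to reach the strip $-2<\operatorname{Re}s\le-1$. By (9), each step costs a factor of at most $C/|\sin\theta|$. Since $\ln|\sin\theta|$ is integrable,

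$$\int_0^{2\pi}\ln^+|f(Re^{i\theta})|\,d\theta\le CR\ln R. \tag{18}$$

Next consider the arc on which $r=-\operatorname{Re}s\ge R/2$. There (8) gives

$$|f(s)|\le e^{CR\ln R}\langle1_BJ^{-r}\rangle .$$

Let $D$ be the event that $Y(t)-Y(0)\le a/4$ for all $t\le\delta$. On $B\cap D$ we have $\beta+Y\le-a/2$ throughout $[0,\delta]$. Restricting the integral in (6) to $[\delta/2,\delta]$ gives $J\ge c\delta^3e^{a\delta/4}$. Therefore

$$\langle1_{B\cap D}J^{-r}\rangle\le e^{C_\delta R-\delta^3R^2/8}.$$

On $[0,\delta]$, the centered Gaussian process $Y(t)-Y(0)$ has variance at most $C\delta$ and expected maximum at most $C$. Gaussian concentration of the maximum (the Borell–TIS inequality) yields

$$\Pr(D^c)\le e^{-ca^2/\delta}=e^{-c\delta^3R^2}.$$

By the Cauchy–Schwarz inequality and (7), $\langle1_{D^c}J^{-r}\rangle\le e^{CR\ln R-c\delta^3R^2}$. Altogether, on one third of the circle,

$$\ln|f(s)|\le-c\delta^3R^2+C_\delta R\ln R. \tag{19}$$

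Now apply Jensen's formula and discard the contribution of the zeros. Summing over the poles $\lambda<R$ of $f$ with multiplicity, we get from (17)–(19)

$$\sum_\lambda\ln\frac R\lambda\ \ge\ \ln f(0)-\frac1{2\pi}\int_0^{2\pi}\ln|f(Re^{i\theta})|\,d\theta\ \ge\ (c\delta^3-C\delta^4)R^2-C_\delta R\ln R. \tag{20}$$

Fix $\delta$ so small that the coefficient of $R^2$ is positive.

It remains to bound the left side of (20) from above. The order $d(\lambda)$ equals the number of jumps in $\lambda-\mathbb N_0$. A half-open interval of length one contains one point of each class modulo 1. So the poles below $R$ in such an interval have total order at most $K(R)+1$. All poles of $f$ are at least $\min(1,\kappa)$. Hence the left side of (20) is at most

$$(K(R)+1)\Big[\ln\frac R{\min(1,\kappa)}+\sum_{1\le m\le R}\ln\frac Rm\Big]\le C\,(K(R)+1)\,R .$$

Comparison with (20) proves the proposition. ∎

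These are poles of the conditional transform $F$. In the next two sections we show that enough of them survive the average over $x$.

## 6 Linear equations for the density

### 6.1 Two conductances

Let $\sigma_I=0$ and let $\tau_e/\tau_i$ be irrational. Then each kernel $\ker H_{s_\mu}$ is spanned by a single function $\psi_{kl}$. By (12), at $s=s_\mu$,

$$\langle\psi_{kl}\rangle=e^{s^2|\alpha|^2/2}(s\alpha_e)^k(s\alpha_i)^l\ne0. \tag{21}$$

At every positive jump, therefore, $\Phi$ has a pole of the same order as $F$.

Suppose a class modulo 1 contains at least $n$ positive jumps. At the $n$th of them, $\Phi(s)/\Gamma(-s)$ has a pole of order $n$. (In the class of the integers, the pole of $\Gamma(-s)$ compensates for the jump at $0$.) By (15), $M_+$ or $M_-$ has a pole of order at least $n$ there.

Let $D_\pm$ be the sum, over all classes modulo 1, of the supremum of the orders of the positive poles of $M_\pm$ in that class. We have shown that $K(R)\le D_++D_-$ for all $R$. By the proposition, one of $D_\pm$ is infinite. After a reflection of $v$ we may assume it is $D_+$.

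Suppose that $\rho$ solves a nontrivial linear equation with polynomial coefficients on an interval. A polynomial right-hand side can be removed by differentiation. By analyticity the equation holds on all of $\mathbb R$. With $\vartheta=v\,d/dv$, and after multiplication by a power of $v$, it reads

$$\big[P_0(\vartheta)+v^{-1}P_1(\vartheta)+\dots+v^{-m}P_m(\vartheta)\big]\rho=0,\qquad P_0\ne0. \tag{22}$$

Consider formal solutions of (22) of the form (4). The leading term of any such solution is annihilated by $P_0(\vartheta)$. Filtering the solutions by their leading exponent shows that they form a space of dimension at most $\deg P_0$.

On the other hand, the series for the right tail of $\rho$ is a formal solution. So is its part belonging to any one class of exponents modulo 1. Differentiating all the polynomials $p^+_\lambda$ commutes with the operator in (22), and so produces further solutions. A class containing a pole of order $d$ thus supplies $d$ independent solutions. Solutions from different classes are independent. Hence $D_+\le\deg P_0$, a contradiction. This proves Theorem 3(a).

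### 6.2 Only one fluctuating conductance

Let $\sigma_i=\sigma_I=0$ and $V_e\ne0$, and keep only the variable $x_e$. Equation (2) becomes

$$v=V_e(1-\beta A),\qquad A=\int_0^\infty e^{-X}dt .$$

We first recover (6). Split off the Cameron–Martin direction $t(1-t)_+$ from $y_e$. This gives $X=X_0+\zeta g$, where $\zeta$ is standard normal and independent of $(X_0,x)$. The deterministic function $g\ge0$ is bounded, and $g(t)\ge ct^2$ on $[0,1]$. In particular, $A$ is an entire function of $\zeta$.

Fix $\varepsilon>0$ with $\varepsilon\sup g\le\pi/2$. Shift the $\zeta$ integral to $\operatorname{Im}\zeta=\pm\varepsilon$, with the sign for which $|e^{i\omega v}|\le1$ in the intervening strip. On the new line, the modulus of the Gaussian weight has grown by the factor $e^{\varepsilon^2/2}$, while

$$|e^{i\omega v}|=\exp\Big[-\omega\beta|V_e|\int_0^\infty e^{-X}\sin(\varepsilon g)\,dt\Big].$$

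Here $X$ is evaluated at $\operatorname{Re}\zeta$. This proves (6), and hence also that the density is smooth.

Section 3.2, the expansion (4) and section 5 used the second conductance only through (6), so they remain valid. All kernels are one-dimensional, and (21) holds with $l=0$. Thus one of $D_\pm$ is infinite. It belongs to the unbounded side of the half-line $v/V_e<1$, because the expansion on the other side vanishes. The argument following (22), applied to that tail, proves Theorem 3(b).

## 7 Algebraic differential equations for the density

We return to two conductances. We need the following formal version of a theorem of Ostrowski (1920), and include its short proof.

**Lemma.** *Let $G=\sum c_\lambda v^{-\lambda}$ be a formal series with nonzero coefficients and real exponents tending to $+\infty$. If $G$ solves an algebraic differential equation, then its exponents span a finite-dimensional space over $\mathbb Q$.*

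*Proof.* Write the equation as $P[G]=P(v,G,\vartheta G,\dots,\vartheta^rG)=0$, with $P$ of least total degree in its last $r+1$ arguments. Let $P_j$ be the partial derivatives in these arguments. By minimality, the series $P_j[G]$ are not all zero.

Let $v^{-\nu}$ be the largest power occurring in any of them, and let $a_j$ be its coefficient in $P_j[G]$. The polynomial $q(\lambda)=\sum_ja_j(-\lambda)^j$ is nonzero. Let $G_{<\lambda}$ be the sum of the terms of $G$ that precede $c_\lambda v^{-\lambda}$. For large $\lambda$, Taylor expansion about $G$ gives

$$P[G_{<\lambda}]=-c_\lambda q(\lambda)v^{-\nu-\lambda}+\text{smaller powers},$$

because the nonlinear terms are $O(v^{C-2\lambda})$ with $C$ independent of $\lambda$. Also $q(\lambda)\ne0$ for large $\lambda$. Hence $\nu+\lambda$ is an integer combination of $1$ and the earlier exponents. The claim follows by induction. ∎

### 7.1 Conductance noise only

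Let $\mathbb F=\mathbb Q(Q\tau_e,Q\tau_i,Q\tau_I)$. Let $\mathcal E_1$ be the countable set of $\beta$ for which $\kappa$ is algebraic over $\mathbb F$, and take $\beta\notin\mathcal E_1$.

For distinct levels $\mu>0$, the expressions $\kappa^2+4\mu/Q$ are pairwise coprime squarefree polynomials in $\mathbb F[\kappa]$. By Kummer theory, their square roots and $1$ are linearly independent over $\mathbb F(\kappa)$. It follows from (3) that

$$1\text{ and the numbers }s_\mu\text{ are linearly independent over }\mathbb Q. \tag{23}$$

This holds with or without the levels of the current noise. In particular, the expansion (4) contains no logarithms.

Now let $\sigma_I=0$, and let $s=s_\mu$ be a jump. By (23), the pole of $F$ at $s$ is simple, and $H_{s+j}$ is invertible for all $j\ge1$. The residue $u$ of $F$ at $s$ is a nonzero element of $\ker H_s$. The residue of $\Phi$ at $s+j$ is $i^jg_j(u)$, where

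$$g_j(u)=\langle T(s+j)\cdots T(s+1)u\rangle,\qquad g_0(u)=\langle u\rangle. \tag{24}$$

We need $g_j(u)\ne0$ for some $j\ge0$. If $\tau_e/\tau_i$ is irrational, (21) gives this with $j=0$, and we put $\mathcal E_2=\emptyset$. Otherwise the levels can be degenerate. Appendix B shows that there is then a countable set $\mathcal E_2$ such that, for $\beta\notin\mathcal E_2$, no nonzero element of any kernel $\ker H_{s_\mu}$ is annihilated by all the $g_j$.

Let $\beta\notin\mathcal E=\mathcal E_1\cup\mathcal E_2$. By the proposition, $\Phi$ has poles at points

$$\lambda_\mu=s_\mu+j_\mu,\qquad j_\mu\in\mathbb N_0, \tag{25}$$

for infinitely many levels $\mu$. None of these points is an integer. By (15), one of the two series (4) contains infinitely many of the powers $v^{-1-\lambda_\mu}$. Their exponents are linearly independent over $\mathbb Q$ by (23).

An algebraic differential equation for $\rho$ on an interval would hold on all of $\mathbb R$ by analyticity. Since (4) may be differentiated, both tail series would solve such an equation formally. This contradicts the lemma, and proves Theorem 2 for $\sigma_I=0$.

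### 7.2 Additive colored noise

Keep $\beta\notin\mathcal E$. It suffices to show that each pole (25) persists for all but countably many $\sigma_I>0$. The last two paragraphs then apply unchanged.

Write $v=v_0+\sigma_IZ$ with $Z=\int_0^\infty x_I(t)e^{-X(t)}dt$. Given the conductance paths, the pair $(Z,x_I(0))$ is centered Gaussian. The conditional variance $\Sigma^2$ of $Z$ and the conditional covariance $\gamma$ of the pair depend only on $X$, and $|\gamma|\le\Sigma$. The Hermite components of $\phi$ in the variable $x_I$ are

$$\phi_n(\omega)=\langle\mathrm{He}_n(x_I)e^{i\omega v}\mid x_e,x_i\rangle=\big\langle e^{i\omega v_0}(i\omega\sigma_I\gamma)^ne^{-\omega^2\sigma_I^2\Sigma^2/2}\bigm|x_e,x_i\big\rangle .$$

The last expression makes sense for complex $\sigma_I$ in the sector $|\arg\sigma_I|\le\pi/8$, including its vertex $0$. There the factor multiplying $e^{i\omega v_0}$ is bounded by a constant $C_n$, and it does not involve the variable $\zeta$ of (5). So $\phi_n$ satisfies (6) uniformly in $\sigma_I$. For $\operatorname{Re}s<0$, its Mellin transform $F_n(s)$ is therefore jointly continuous in $(s,\sigma_I)$ and holomorphic in the interior of the sector.

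Let $H_s^0$ and $b_0$ refer to the model without current noise. Projecting (13) onto $\mathrm{He}_n(x_I)$ gives

$$(H_s^0+n/\tau_I)F_n(s)=i\big[b_0F_n+\sigma_IF_{n+1}+n\sigma_IF_{n-1}\big](s-1).$$

The operators on the left do not depend on $\sigma_I$. On a small fixed circle around $\lambda_\mu$, finitely many steps of this recurrence express $\Phi(s)=\langle F_0(s)\rangle$ through finitely many $F_n(s-m)$ with $\operatorname{Re}(s-m)<0$. The coefficients are polynomial in $\sigma_I$.

The residue of $\Phi$ at $\lambda_\mu$ thus extends holomorphically to the open sector and continuously to its vertex. At the vertex it equals the nonzero residue found in section 7.1. It therefore has at most countably many zeros. This completes the proof of Theorem 2.

## 8 Conclusions

Analytic solutions of algebraic differential equations are closed under arithmetic operations, composition, inversion and indefinite integration (see Rubel, 1989). They include the algebraic, exponential, trigonometric, error, Bessel and hypergeometric functions. The formulas of Rudolph and Destexhe and all three limit densities of L&L belong to this class. By Theorem 2, the true density generically does not, however the constants in a proposed formula are allowed to depend on the model parameters. For the same reason, it generically solves no stationary Fokker–Planck equation, or equation of higher finite order, whose coefficients belong to this class.

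The cause can be read from (3). The leading exponent $\kappa$ depends on the noise only through $Q$. But each relaxation mode of the noise can contribute an exponent of its own, and generically infinitely many do.

Some questions remain. We have not shown that the countable exceptional sets in Theorem 2 are empty. We do not claim that the series (4) converges. Finally, our results do not exclude representations of $\rho$ by infinite series or by definite integrals that contain the voltage as a parameter.

## Appendix A. Bounds on the inverse of $H_s$

Let $s$ be nonreal, let $f\in\mathcal H_+$, and put $g=H_sf$ and $E=\langle\bar f\,\mathcal Nf\rangle\ge0$. Pair the equation with $\bar f$, divide by $s$, and take the imaginary part. This gives

$$E\le\frac{|s|}{|\operatorname{Im}s|}\,\|g\|_-\|f\|_+ .$$

Averaging the equation gives $\beta\langle f\rangle=\langle g\rangle/s-\langle Yf\rangle$. Since $\langle Y\rangle=0$ and $\mathcal N$ has a spectral gap, $|\langle Yf\rangle|\le C\sqrt E$. Hence

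$$\|f\|_+^2\le|\langle f\rangle|^2+CE\le C\frac{\|g\|_-^2}{|s|^2}+C\frac{|s|}{|\operatorname{Im}s|}\|g\|_-\|f\|_+ .$$

So $H_s$ is injective, and therefore invertible, and (9) holds.

For (10), let $|\operatorname{Re}s|\le A$ and $|\operatorname{Im}s|\ge1$, and put $w=\beta+Y$. From (9) and the identity $swf=g-\mathcal Nf$,

$$\|f\|_+\le C_A\|g\|_-,\qquad\|wf\|_-\le C_A|s|^{-1}\|g\|_- .$$

For $0<\delta\le1$ let $\chi=w/(w^2+\delta^2)$. Then $\|\chi f\|_+\le C\delta^{-2}\|f\|_+$.

Consider the density of $w$ under the Gaussian measure weighted by $|f|^2$. Its derivative has $L^1$ norm at most $C\|f\|(\|\nabla f\|+\||x|f\|)$. So this density is bounded by $C\|f\|_+^2$. It follows that

$$\|f\|^2=\langle wf\,\chi\bar f\rangle+\Big\langle\frac{\delta^2|f|^2}{w^2+\delta^2}\Big\rangle\le C_A\big(\delta^{-2}|s|^{-1}+\delta\big)\|g\|_-^2 .$$

The choice $\delta=|s|^{-1/3}$ gives (10).

## Appendix B. Degenerate levels

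Let $\sigma_I=0$ and fix a level $\mu$. We show that, for all but countably many $\beta$, the functionals (24) have no common zero in $\ker H_{s_\mu}\setminus\{0\}$. The union of the exceptional sets over $\mu$ is $\mathcal E_2$. The level $0$ is simple and is covered by (21), so let $\mu>0$.

Number the two noises $1,2$, and write $Y=\sigma_1x_1+\sigma_2x_2$ and $b=b_1x_1+b_2x_2$. Use $s=s_\mu$ as the parameter, so that

$$\beta=Qs-\mu/s ,$$

and let $s$ range over $\mathbb C\setminus\{0\}$. We study the matrix $g_j(\psi_{kl})$, whose columns are indexed by the pairs $(k,l)$ of level $\mu$.

First let $s=i\eta$ with $\eta\downarrow0$. Then $\beta=i|\beta|$ and $|\beta|\to\infty$, while $\eta|\beta|\to\mu$. For fixed $j\ge1$, the sum of the real and imaginary parts of $\langle\bar fH_{s+j}f\rangle$ is at least

$$\langle\bar f\,\mathcal Nf\rangle-C\|f\|\|f\|_++(j|\beta|-C)\|f\|^2\ge\tfrac12\|f\|_+^2$$

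when $\eta$ is small. So $T(s+j)$ exists and stays bounded in this limit.

By the analytic Fredholm theorem, the matrix entries are meromorphic on $\mathbb C\setminus\{0\}$. It now suffices to find a minor of full column size that is nonzero for small $\eta$. Such a minor has only countably many zeros and poles, and these correspond to countably many $\beta$.

Put $\epsilon=1/\beta$, so that $s\sim-\mu\epsilon$. We have

$$H_{s+j}=(s+j)\,\epsilon^{-1}(1+\epsilon A_j),\qquad A_j=Y+\frac{\mathcal N}{s+j}.$$

The operators $A_j$ and $b$ preserve the class of polynomials multiplied by $e^{-s\alpha\cdot x}$. We may therefore expand each inverse in a finite geometric series, and the bound just proved controls the remainders. Transposing the operators, we obtain the asymptotic expansion

$$g_j(\psi_{kl})\sim\frac{\epsilon^j}{(s+1)\cdots(s+j)}\sum_{m\ge0}(-\epsilon)^m\langle P_{jm}\psi_{kl}\rangle,\qquad P_{jm}=\sum_{m_1+\dots+m_j=m}bA_1^{m_1}\cdots bA_j^{m_j}1. \tag{26}$$

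Here $P_{00}=1$, and $P_{0m}=0$ for $m>0$. Each $P_{jm}$ is a polynomial of degree at most $j+m$ with bounded coefficients. There are two cases.

*Case 1: $\tau_1\ne\tau_2$ and $b_1b_2\ne0$.* By (12) and (26),

$$j!\,\epsilon^{-j}g_j(\psi_{kl})\to\langle\partial_1^k\partial_2^lb^j\rangle .$$

The limit is zero for $j<k+l$, and equals $j!\,b_1^kb_2^l\ne0$ for $j=k+l$. Since $\tau_1\ne\tau_2$, the sums $k+l$ are distinct within the level. Taking these sums as row indices gives a triangular limit matrix with nonzero diagonal.

*Case 2: $\tau_1=\tau_2$ or $b_1b_2=0$.* We can arrange that $b=b_1x_1$. If $b_1b_2=0$, this is a relabeling. If $\tau_1=\tau_2$, it is a rotation of $x$, which preserves $\mathcal N$; we then use the basis (11) in the rotated coordinates. Since $V_e\ne V_i$, the forms $b$ and $Y$ are linearly independent. So $b_1\ne0$ and $\sigma_2\ne0$ in the new coordinates.

Now $P_{jm}$ has degree at most $m$ in $x_2$. Insert (12) into (26). The term containing $\partial_1^{i_1}\partial_2^{i_2}P_{jm}$ is $O(\epsilon^{\,j+m+k+l-i_1-i_2})$. It occurs only if

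$$i_1\le k,\qquad i_2\le\min(l,m),\qquad i_1+i_2\le j+m .$$

Hence $\epsilon^{-j-l}g_j(\psi_{kl})$ is bounded, and it tends to zero if $j<k$.

For $j=k$, only the terms with $i_1=k$ and $i_2=m\le l$ contribute to the limit. In these terms every factor $A$ must supply $\sigma_2x_2$. Thus $\partial_1^k\partial_2^mP_{km}=k!\,(k)_m\,b_1^k\sigma_2^m$, where $(k)_m$ is the rising factorial. Since $s\alpha_2\sim-\epsilon\mu\tau_2\sigma_2$, we find

$$\epsilon^{-k-l}g_k(\psi_{kl})\to b_1^k(-\sigma_2)^l\sum_{m=0}^l\binom lm(k)_m(\mu\tau_2)^{l-m}\ne0 .$$

The indices $k$ are distinct within the level. Take them as row indices, and rescale the rows by $\epsilon^{-j}$ and the columns by $\epsilon^{-l}$. The determinant then tends to the product of the nonzero diagonal limits. This gives the required minor in the second case as well.
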